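# The Complexity of Truncated Planning in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic reinforcement learning algorithms keep their value estimates bounded by truncating the Bellman operator at zero. Efroni, Mannor and Pirotta (2020) asked whether a finite-horizon constrained MDP with this operator can be solved in polynomial time. We answer the question for every number of constraints. Over Markov policies, the problem is NP-hard to approximate with one constraint. Over all policies it is convex, yet our main result is that it is **EXP-complete with two constraints**, with the horizon written in unary. Hence no polynomial algorithm solves it exactly, and this conclusion needs no complexity assumption. With one constraint, polynomially many arithmetic operations suffice, and the problem is equivalent to PosSLP. We also classify approximate planning. The EXP-completeness extends to two participation constraints, to two robust constraints with arbitrarily small confidence boxes, and to acyclic stochastic games with three objectives.

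## 1 Introduction

A finite-horizon constrained Markov decision process (CMDP) is solved by a linear program over occupancy measures (Altman, 1999). A learner that does not know the model can subtract an exploration bonus from the estimated costs and solve the same program. The resulting values may be very negative, which degrades the regret analysis. Without constraints, the usual remedy is to truncate every Bellman backup (Azar et al., 2017), at no computational cost.

Efroni, Mannor and Pirotta (2020, Remark 2) noticed that the two tools do not fit together. Truncation has no evident description in terms of occupancy measures, and constraints obstruct dynamic programming. They asked for a polynomial algorithm or a proof of hardness. More broadly, they asked what safety guarantees cost in computation.

The same difficulty appears when constraints must hold for every model in a confidence set, against an opponent, or after every history. In each case the achievable value vectors form a convex set that obeys a Bellman recursion. With two constraints these sets are three-dimensional polyhedra, so one might expect the problem to be easy.

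**Objective and Contributions.** We determine the complexity of this planning problem (see Table 1).

- **Markov policies.** The problem is NP-hard at constant accuracy, with one constraint and horizon three (Theorem 3).
- **One constraint.** History-dependent policies remove this obstacle. There is an exact algorithm with polynomially many arithmetic operations, and an approximate one that is polynomial in $\log(1/\varepsilon)$. In the bit model, the exact problem is equivalent to PosSLP (Theorem 4).
- **Two constraints.** The exact problem is EXP-complete, and even the first action of an optimal policy is EXP-hard to compute (Theorem 5).
- **Other notions of safety.** EXP-completeness also holds for participation constraints, robust constraints and acyclic stochastic games (Theorem 7).

| Policies | Constraints | $1/\varepsilon$ in unary | $\varepsilon$ in binary | Exact |
|---|---|---|---|---|
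| Markov | $I\ge1$ | NP-hard | NP-hard | NP-hard |
| All | $I=1$ | P | P | equivalent to PosSLP |
| All | fixed $I\ge2$ | P | PSPACE-complete | **EXP-complete** |
| All | part of the input | PSPACE-complete | PSPACE-complete | **EXP-complete** |

*Table 1: Complexity of truncated planning to accuracy $\varepsilon$. The first accuracy column adapts known techniques. The main contribution is the last column.*

### 1.1 Related Work

Efroni et al. (2020) also asked whether Lagrangian methods can bound regret without cancellation of errors. Müller et al. (2024) and Stradi et al. (2025) gave such algorithms. They do not address the complexity of the truncated planning problem.

The closest algorithmic result is due to Zhang, Cheng and Conitzer (2022). They solve finite-horizon planning with one participation constraint exactly in polynomial time, by storing the points where Pareto curves meet the constraint. Our algorithm for one constraint uses their idea, together with the parametric search of Megiddo (1979). Gan and Mandal (2026) show that stationary policies are suboptimal and NP-hard to optimize under constraints on subprocesses. Ganguly and Ghosh (2025) show that Markov policies are suboptimal in robust CMDPs. Discretization is a known way to handle a fixed number of constraints approximately (e.g., McMahan, 2025).

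For stochastic games with several objectives, Chen et al. (2013) gave the set-valued Bellman recursion that we use. They also proved PSPACE-hardness for an unbounded number of objectives. Randour, Raskin and Sankur (2015) proved such a bound already for MDPs, and Theorem 6(c) follows their use of one objective per clause. Brenguier and Forejt (2016) proved decidability for two objectives in stopping games, and Ashok et al. (2020) gave a general approximation algorithm. Balaji et al. (2019) proved EXP-completeness for unconstrained MDPs whose horizon is written in binary, and is therefore exponentially long. We know of no published EXP lower bound for our problems with a polynomial horizon and a fixed number of criteria.

The lower bound draws on several classical ideas. Repeated squaring of a transition relation goes back to Savitch (1970) and Fischer and Rabin (1974). Differences of convex functions are closed under composition (Hartman, 1959). Monniaux (2019) uses a parabola to protect a computation from convex mixing. The telescoping of squares in Lemma 10 is related to the sawtooth expansion of $x^2$ used by Yarotsky (2017).

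## 2 Preliminaries

### 2.1 Finite-Horizon CMDPs with Truncation

An instance has $S$ states, at most $A$ actions per state, a horizon $H$, an initial state $s_1$ and transitions $p_h(s'\mid s,a)$. The costs are vectors $\ell_h(s,a)\in[-1,1]^m$ with $m=I+1$. Coordinate $0$ is the objective, and coordinates $1,\dots,I$ are the constraints.

A policy $\pi$ maps each history $\xi=(s_1,a_1,\dots,s_h)$ to a distribution over actions. It is *Markov* if it depends only on $(h,s_h)$. Its *truncated values* vanish after step $H$ and satisfy

$$
Q^\pi(\xi,a)=\Big[\ell_h(s_h,a)+\sum_{s'}p_h(s'\mid s_h,a)V^\pi(\xi as')\Big]_+,\qquad V^\pi(\xi)=\sum_a\pi(a\mid\xi)Q^\pi(\xi,a). \tag{1}
$$

Here $[\cdot]_+$ is the coordinatewise positive part. For Markov policies, (1) is the operator of Efroni et al. (2020).

In their application, $\ell$ is a vector of empirical costs in $[0,1]$ minus a common bonus. This is no restriction. The values are positively homogeneous in $\ell$, and if all bonuses lie in $[\eta,1-\eta]$, adding $\eta\ell$ to them gives valid empirical costs.

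### 2.2 The Planning Problem

The goal is to minimize $V_0^\pi(s_1)$ subject to $V_i^\pi(s_1)\le\alpha_i$ for $1\le i\le I$. Call $\alpha\in[-H,H]^m$ *feasible* if $V^\pi(s_1)\le\alpha$ for some policy.

- The **exact problem** asks whether $\alpha$ is feasible.
- The **$\varepsilon$-approximate problem** requires the answer yes if $\alpha$ is feasible, and no if $\alpha+\varepsilon\mathbf 1$ is infeasible.

All data are rationals written in binary. The input lists all $H$ steps.

### 2.3 Dynamic Programming over Lagrange Multipliers

Let $X_{h,s}$ be the set of vectors $v$ such that some policy started at $(h,s)$ has value at most $v$. For $\lambda\in\mathbb R_+^m$, define the *dual function*
$$\sigma_{h,s}(\lambda)=\min_{v\in X_{h,s}}\lambda^\top v.$$
It is concave and positively homogeneous. If all values lie in $[-L,L]^m$, it is $L$-Lipschitz for the $\ell_1$ norm.

**Lemma 1.** *Each $X_{h,s}$ is the sum of a polytope and $\mathbb R_+^m$. A vector $\alpha$ belongs to it if and only if $\sigma_{h,s}(\lambda)\le\lambda^\top\alpha$ for all $\lambda\ge0$. Moreover,*

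$$
\sigma_{h,s}(\lambda)=\min_a\max_{0\le\mu\le\lambda}\psi_{h,s,a}(\mu),\qquad \psi_{h,s,a}(\mu)=\mu^\top\ell_h(s,a)+\sum_{s'}p_h(s'\mid s,a)\,\sigma_{h+1,s'}(\mu). \tag{2}
$$

*Proof.* Start from $X_{H+1,s}=\mathbb R_+^m$, and let $Y_a=\ell_h(s,a)+\sum_{s'}p_h(s'\mid s,a)X_{h+1,s'}$. Continuation policies after different pairs $(a,s')$ are chosen independently, and $Y_a$ is upward closed. So the vectors that lie above some truncated value of action $a$ form the set $Y_a\cap\mathbb R_+^m$. By induction this set is convex, and therefore

$$
X_{h,s}=\operatorname{conv}\bigcup_a\big(Y_a\cap\mathbb R_+^m\big). \tag{3}
$$

This proves the first claim, and separation gives the second. Finally, $\lambda^\top[y]_+=\max_{0\le\mu\le\lambda}\mu^\top y$. Minimizing over $y\in Y_a$ and applying the minimax theorem gives (2). ∎

Truncation thus lets an opponent lower the Lagrange multipliers along the trajectory.

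### 2.4 Notations and Definitions

EXP is deterministic time $2^{\mathrm{poly}(n)}$. It strictly contains P by the time hierarchy theorem. PosSLP asks whether an integer, given by a straight-line program over $+,-,\times$ starting from $1$, is positive.

In reductions it is convenient to truncate selectively. A *network* is a finite acyclic MDP with rational cost vectors. Transition probabilities may sum to less than one, and the missing mass ends the episode. There are two kinds of states.

- At an *ordinary state*, values follow (1) without truncation.
- An *$i$-filter* has no cost and one successor $s'$. Its value is that of $s'$, with coordinate $v_i$ replaced by $\max\{v_i,\rho v_i\}$.

The parameter $\rho\in[0,1)$ is a fixed rational. It equals $0$ unless stated otherwise. The proof of Lemma 1 applies to networks. For ordinary states and filters, respectively, it gives

$$
\sigma_s(\lambda)=\min_a\Big\{\lambda^\top\ell(s,a)+\sum_{s'}p(s'\mid s,a)\sigma_{s'}(\lambda)\Big\},\qquad
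\sigma_s(\lambda)=\max_{\substack{\rho\lambda_i\le\mu_i\le\lambda_i\\ \mu_k=\lambda_k\ (k\ne i)}}\sigma_{s'}(\mu). \tag{4}
$$

In particular, any minimum of rational linear forms is the dual function of a state whose actions end the episode.

**Lemma 2.** *A network with $\rho=0$ can be converted in polynomial time into a truncated CMDP with the same number of criteria. At the initial state, the values of all policies undergo one common translation and one common positive scaling.*

*Proof.* Send the missing mass to an absorbing state of cost zero, and let $H$ be the number of states. Let $B\ge1$ be at least $H$ times the largest absolute cost. Then $B$ bounds all values and action values.

Set $\Phi_i(s)=0$ at $i$-filters and at the absorbing state, and $\Phi_i(s)=B$ elsewhere. Use the costs

$$
\ell'(s,a)=\ell(s,a)+\Phi(s)-\sum_{s'}p(s'\mid s,a)\Phi(s'). \tag{5}
$$

By backward induction, the truncated value under $\ell'$ is the network value plus $\Phi(s)$. Indeed, truncation is inactive where $\Phi_i(s)=B$, and it acts as the filter where $\Phi_i(s)=0$. Finally, divide the costs by $2B$. ∎

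## 3 Planning with Markov Policies

Efroni et al. (2020) optimize over Markov policies. In that form the problem is hard for a simple reason: the decision at a state must serve all of its predecessors, and truncation makes their needs differ.

> **Theorem 3 (Markov policies).** Over Markov policies, the $\frac1{20}$-approximate problem is NP-hard for $I=1$ and $H=3$.

The proof is in Appendix A. This hardness comes from restricting the policy class, which destroys convexity. From now on all policies are allowed.

## 4 Planning with One Constraint

With one constraint, the multiplier has a single degree of freedom up to scale. The inner maximization in (2) can then be summarized by four numbers for each triple $(h,s,a)$.

> **Theorem 4 (One constraint).** Let $I=1$.
>
> (a) The exact problem can be decided with a number of arithmetic operations and comparisons polynomial in $S,A,H$.
>
> (b) The approximate problem can be solved in time polynomial in the input length and $\log(1/\varepsilon)$.
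>
> (c) The exact problem is equivalent to PosSLP under polynomial-time Turing reductions.

The proof is in Appendix B. By (c), the exact problem is in P if and only if PosSLP is. This differs from the setting of Zhang et al. (2022), where only one of the two coordinates is cut and the numbers stay short. Cutting both coordinates allows multiplication.

## 5 Planning with Two or More Constraints

### 5.1 Exact Planning

> **Theorem 5 (Two constraints).** The exact problem is EXP-complete for every fixed $I\ge2$, and also when $I$ is part of the input. For $I=2$, computing the first action of an optimal policy is EXP-hard, even when all optimal policies take the same deterministic first action.

The proof, in Appendix C, has three steps.

First, the two constraint multipliers serve as real registers $x$ and $y$. Through (2), a CMDP can then evaluate circuits whose gates act on convex functions of one variable.

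Second, we encode a map $F$ by two convex functions that agree, on the relevant points, with
$$U^\pm(x)=x^2-\kappa F(x)^2\pm2\kappa F(x).$$
A constant number of gates turns this into an encoding of $F\circ F$, with $\kappa^2$ in place of $\kappa$. The term $-\kappa F(x)^2$ cancels the contribution of the intermediate point. As a result, the final threshold does not depend on the unknown course of the computation.

Third, one step of a machine with an exponentially long tape has such an encoding. After $n$ squarings, the circuit describes $2^n$ steps.

### 5.2 Approximate Planning

The gap between yes and no instances in this reduction is doubly exponentially small. The next theorem describes what happens at lower precision.

> **Theorem 6 (Approximation).**
>
> (a) For fixed $I$, the approximate problem can be solved in time polynomial in the input length and $1/\varepsilon$. On answering yes, the algorithm provides a policy with $V^\pi(s_1)\le\alpha+\varepsilon\mathbf 1$ that runs in polynomial time per step.
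>
> (b) With $\varepsilon$ in binary, the problem is in PSPACE, even if $I$ is part of the input. It is PSPACE-hard for every fixed $I\ge2$.
>
> (c) If $I$ is part of the input, the problem is PSPACE-hard for some absolute constant $\varepsilon>0$.

The proof is in Appendix D. Over $K$ episodes, planning to accuracy $1/K$ causes a total planning error of at most one. So (a) and (c) are the statements relevant to regret minimization. Truncated planning is affordable for a fixed number of constraints, provided the policy has memory. It is not affordable in general unless P = PSPACE.

### 5.3 Other Notions of Safety

The lower bound needs only that each constraint multiplier can be moved a little. Several other models have this property.

> **Theorem 7 (Beyond truncation).** The following problems are EXP-complete over history-dependent randomized policies, with the horizon in unary. No truncation is applied in any of them.
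>
> (a) *Two participation constraints.* Is there a policy with $V_0^\pi(s_1)\le\alpha_0$ and $V_1^\pi(\xi),V_2^\pi(\xi)\le0$ at every history $\xi$ of positive probability?
>
> (b) *Two robust constraints.* Fix a rational $\beta\in(0,\frac12]$. Each transition row may vary, on its support, in a given box of radius at most $\beta$. Each of three criteria is evaluated by taking its worst row in every Bellman backup. Is a given $\alpha$ feasible?
>
> (c) *Acyclic stochastic games.* In a turn-based stochastic game on an acyclic graph, can the first player meet three given bounds on expected total costs against every strategy of the opponent?

The proof is in Appendix E. The number of constraints in (a) is optimal, since the problem with one participation constraint is in P (Zhang et al., 2022).

## 6 Conclusions and Summary

Constraints alone and truncation alone each leave finite-horizon planning in P. Together they make exact planning EXP-complete as soon as there are two constraints. The cause is the nonlinearity of the backup, and robustness to an arbitrarily small box has the same effect.

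These results concern planning and give no lower bound on regret. A learner is free to avoid truncation, as the extended linear program of Efroni et al. (2020) does. Table 1 shows when it must do so to remain efficient.

## Appendix A: Markov Policies

*Proof of Theorem 3.* Given a 3-CNF formula, build the following CMDP.

1. The initial state moves at no cost to a uniformly random clause.
2. At a clause, the agent selects a literal and moves to its variable. The cost is $(-1,0)$ for a positive literal and $(0,-1)$ for a negative one.
3. At a variable, action *true* costs $(1,0)$ and action *false* costs $(0,1)$.

Suppose a Markov policy plays *true* at a variable with probability $\theta$. Then the positive literal has truncated value $(0,1-\theta)$, and the negative literal has value $(\theta,0)$.

Draw all variables independently with these probabilities. Then $V_0(s_1)+V_1(s_1)$ is the probability that the selected literal is false. This is at least the expected fraction of false clauses.

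If the formula is satisfiable, $\alpha=0$ is feasible. If every assignment falsifies more than a tenth of the clauses, every Markov policy has a coordinate above $1/20$. Apply Theorem 13. ∎

## Appendix B: One Constraint

### B.1 Proof of Theorem 4(a) and (b)

Fix $(h,s,a)$. Write $\psi=\psi_{h,s,a}$ and $q(\lambda)=\max_{0\le\mu\le\lambda}\psi(\mu)$.

Let $u$ be the least maximizer of $t\mapsto\psi(t,1)$ on $[0,\infty)$, and put $M=[\psi(u,1)]_+$. If this function is unbounded, put $u=M=\infty$ and omit the cases and terms below that contain them. Define $u',M'$ in the same way from $t\mapsto\psi(1,t)$. We claim that

$$
q(\lambda)=\begin{cases}M\lambda_1&\text{if }\lambda_0\ge u\lambda_1,\\ M'\lambda_0&\text{if }\lambda_1\ge u'\lambda_0,\\ [\psi(\lambda)]_+&\text{otherwise.}\end{cases} \tag{6}
$$

Homogeneity and continuity give $\psi(\mu)\le M\mu_1$. Hence $q(\lambda)\le M\lambda_1$ for every $\lambda$. In the first case, this bound is attained at $(u\lambda_1,\lambda_1)$ or at $0$. The second case is symmetric.

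In the third case, homogeneity shows that a positive maximum is attained on one of the edges $\mu_1=\lambda_1$ and $\mu_0=\lambda_0$. By concavity, $\psi$ increases towards $\lambda$ along both edges. This proves (6).

**Exact algorithm.** Suppose the four numbers are known for all steps after $h$. Using (2) and (6), one backward pass evaluates $\psi_{h,s,a}(\lambda)$, because the same $\lambda$ is used throughout the pass. The pass only adds, compares, and multiplies by numbers independent of $\lambda$. So Lemma 12 finds the four numbers at step $h$ with polynomially many operations.

At the end, use Lemma 12 to test whether $\sigma_{1,s_1}(t,1)-t\alpha_0-\alpha_1\le0$ for all $t\ge0$. By Lemma 1 and continuity, this is equivalent to feasibility. This proves (a).

**Rounding.** Let $\eta=1/\lceil H/\varepsilon\rceil$. During the backward computation, round $M,M'$ down to multiples $\widetilde M,\widetilde M'$ of $\eta$, and replace $q$ by
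$$\widetilde q(\lambda)=\min\{q(\lambda),\ \widetilde M\lambda_1,\ \widetilde M'\lambda_0\}.$$
This function is concave, homogeneous and piecewise linear, so the algorithm still applies.

Since $q(\lambda)\le\min\{M\lambda_1,M'\lambda_0\}$, we have $0\le q-\widetilde q\le\eta\|\lambda\|_1$. These errors add up over the steps. The computed dual function therefore lies between $\sigma-\varepsilon\|\lambda\|_1$ and $\sigma$, and the final test solves the approximate problem.

In the first two cases of (6), the term $q$ can be dropped from $\widetilde q$. So the unrounded $M,M'$ never enter a later pass. Let $d$ be a common denominator of the input. By induction, every linear form representing a value has coefficients in $[-H,H]$ that are multiples of $\eta d^{-H}$.

Each finite $u$ or $u'$ is zero or a crossing point of two such forms, so it has polynomially many bits. The same then holds for the test points of Lemma 12. This proves (b). ∎

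### B.2 Proof of Theorem 4(c)

Part (a) and Theorem 15 reduce the exact problem to PosSLP. For the converse, let a straight-line program compute an integer $n$. We decide whether $1-n\le0$.

**Normalization.** Let $0<\eta\le\frac12$. Represent each intermediate integer as a fraction $p/q$ with $|p|\le\eta$ and $0<q\le\eta$, starting from $1=\eta/\eta$. The rules $(pq'\pm p'q)/(qq')$ and $(pp')/(qq')$ preserve these bounds.

Let $D(x,y)=x/(1+y)$. Then
$$xy=D\big(x,-D(y,y)\big)-x.$$
So the numerator $p$ of $1-n$ is computed by linear combinations and $J\ge1$ applications of $D$ to arguments in $[-2\eta,2\eta]$. The number $J$ is polynomial and does not depend on $\eta$. Take $\eta=1/(40J)$.

**Storing numbers.** Put
$$r_j=\frac12+\frac{j}{4J},\qquad W_j=\{\lambda>0:\ r_j\le\lambda_0/\lambda_1\le1/r_j\}.$$
Say that $x$ is *stored at stage $j$* if, for a known rational $c>0$, the network has four states whose dual functions on $W_j$ are $\pm cx\lambda_0$ and $\pm cx\lambda_1$.

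A stored number remains stored at later stages. The scale $c$ can be lowered by ending the episode with some probability. By (4), rational constants are stored, and so are rational linear combinations of stored numbers.

Let $x,y\in[-2\eta,2\eta]$ be stored at stage $j$, and put $r=(r_j+r_{j+1})/2$. For small enough $c$, a state with two actions has the following dual function on $W_j$:
$$c\min\big\{(1+2y)(\lambda_0-r\lambda_1)+2x\lambda_1,\ \ r\lambda_1-\lambda_0\big\}.$$
For $\lambda_1=1$, this expression peaks at $\lambda_0=r-D(x,y)$, with value $cD(x,y)$. Since $|D(x,y)|\le4\eta<1/(8J)$, the peak lies in $(r_j,r_{j+1})$. By concavity, it maximizes the true dual function over all $\lambda_0\ge0$.

A $0$-filter in front of this state therefore has dual function $cD(x,y)\lambda_1$ on $W_{j+1}$. Changing the sign of $x$ and exchanging the criteria give the other three states. So $D(x,y)$ is stored at stage $j+1$. Each operation lowers the scale by at most a constant factor, so the network has polynomial size.

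We obtain a state with dual function $cp\lambda_1$ on $W_J$, which has nonempty interior. By concavity, its dual function is at most $cp\lambda_1$ everywhere. Hence $0$ is feasible from this state exactly when $p\le0$, that is, when $n>0$. Apply Lemma 2. ∎

## Appendix C: Two Constraints

### C.1 The Upper Bound

We use the sequence form of Koller et al. (1996). Introduce variables $r(\xi,a)\ge0$ and $y(\xi,a)\in\mathbb R_+^m$ for every history $\xi$ whose transitions have positive probability. Impose

$$
\begin{gathered}
\sum_a r(s_1,a)=1,\qquad \sum_{a'}r(\xi as',a')=r(\xi,a),\qquad \sum_a y(s_1,a)\le\alpha,\\
y(\xi,a)\ge r(\xi,a)\,\ell_h(s_h,a)+\sum_{s'}p_h(s'\mid s_h,a)\sum_{a'}y(\xi as',a'),
\end{gathered}\tag{7}
$$

omitting the terms and flow equations that refer to steps after $H$.

The admissible $r$ are exactly the products of the action probabilities of a policy $\pi$ along histories. For such an $r$, the least $y\ge0$ satisfying the second line is $rQ^\pi$, by backward induction. So (7) is solvable exactly when $\alpha$ is feasible. It is a linear program of exponential size, which places the problem in EXP.

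### C.2 Circuits of Convex Functions

A *circuit* is a list of functions $f_1,\dots,f_N$ on $[-1,1]$, each defined by a gate

$$
f_n(x)=\min_{y\in[-1,1]}\ \max_{a\in A_n}\Big\{l_a(x,y)+\sum_{j<n}\big(c_{a,j}f_j(x)+c'_{a,j}f_j(y)\big)\Big\}. \tag{8}
$$

Here $A_n$ is a finite set, each $l_a$ is a rational affine function, and $c_{a,j},c'_{a,j}$ are nonnegative rationals. Affine functions, sums and maxima are special cases.

**Lemma 8 (Simulation).** *Fix a rational $\rho\in[0,1)$. Given a circuit and rationals $x_0\in[-1,1]$ and $\theta$, one can compute in polynomial time a network with three criteria, a rational $w>0$ and a vector $\lambda^*\ge0$ with $\lambda_0^*=1$, such that the initial state satisfies*

$$
\sigma(\lambda)\le w\lambda_0\big(\theta-f_N(x_0)\big)\quad\text{for all }\lambda\ge0,\qquad\text{with equality at }\lambda^*. \tag{9}
$$

*In particular, $0$ is feasible if and only if $f_N(x_0)\ge\theta$. Only criteria $1$ and $2$ are filtered.*

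*Proof.* **Step 1: setting a multiplier.** Let $s$ be a state whose values lie in $[-L,L]^3$. Let $i\in\{1,2\}$, and let $u,v$ be linear forms in the two coordinates other than $i$.

The gadget $\mathrm{Set}_i[u,v](s)$ is an $i$-filter followed by a fair coin. One outcome of the coin leads to $s$. The other leads to a state with three final actions and dual function
$$L\min\{0,\ \mu_i-u(\mu),\ v(\mu)-\mu_i\}.$$

Suppose that $\rho\lambda_i\le u(\lambda)\le v(\lambda)\le\lambda_i$. The last expression is then $-L$ times the distance from $\mu_i$ to $[u(\lambda),v(\lambda)]$. Since $\sigma_s$ is $L$-Lipschitz, projecting $\mu_i$ onto this interval does not decrease the sum of the two dual functions. By (4), the gadget has dual function

$$
\gamma\max\big\{\sigma_s(\mu):\ u(\lambda)\le\mu_i\le v(\lambda),\ \ \mu_k=\lambda_k\text{ for }k\ne i\big\},\qquad\gamma=\tfrac12. \tag{10}
$$

**Step 2: the invariant.** Choose an integer $o\ge1$ with $\rho(o+2N+1)\le o$, and put $o_n=o+2n$. A filter can then make any downward move within $[o,o_N+1]$.

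For each $n$, we construct a rational $w_n>0$ and states $s_{n,1},s_{n,2}$ such that, for $x\in[-1,1]$,

$$
\sigma_{s_{n,i}}(\lambda)=-w_nf_n(x)\quad\text{whenever}\quad\lambda_0=1,\quad\lambda_i=o_n+x,\quad o_n+1\le\lambda_{3-i}\le o_N+1. \tag{11}
$$

Thus multiplier $i$ holds the argument, and the other multiplier is available as working space. Assume (11) for all indices below $n$.

**Step 3: calling an earlier gate.** For $j<n$ and $k\in\{1,2\}$, define
$$t_{n,j,k}=\mathrm{Set}_{3-k}[u,u](s_{j,3-k}),\qquad u(\lambda)=\lambda_k-(o_n-o_j)\lambda_0.$$
Consider $\lambda=(1,\,o_n+x_1,\,o_n+x_2)$ with $x_1,x_2\in[-1,1]$. Then $u(\lambda)=o_j+x_k$. Both $\lambda_1$ and $\lambda_2$ are at least $o_n-1\ge o_j+1$. So (10) applies, and (11) applies after the move. We obtain
$$\sigma_{t_{n,j,k}}(\lambda)=-\gamma w_jf_j(x_k).$$

**Step 4: evaluating gate $n$.** Let $d_{n,i}$ be an ordinary state with action set $A_n$. Choose the cost vector $\ell$ of action $a$ so that, for $\lambda$ as in Step 3,
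$$\lambda^\top\ell=-(w_n/\gamma)\,l_a(x_i,x_{3-i}).$$
Action $a$ moves to $t_{n,j,i}$ with probability $w_nc_{a,j}/(\gamma^2w_j)$, and to $t_{n,j,3-i}$ with probability $w_nc'_{a,j}/(\gamma^2w_j)$. Take $w_n\le1$ to be the largest power of $\frac12$ for which these probabilities sum to at most one for every $a$.

By (4), $\sigma_{d_{n,i}}(\lambda)$ equals $-w_n/\gamma$ times the maximum in (8), evaluated at $(x,y)=(x_i,x_{3-i})$. Define
$$s_{n,i}=\mathrm{Set}_{3-i}\big[(o_n-1)\lambda_0,\ (o_n+1)\lambda_0\big](d_{n,i}).$$
Because of the minus sign, the maximum in (10) is the minimum over $y$ in (8). This proves (11) for $n$.

**Step 5: the initial state.** Put $\lambda^*=(1,\,o_N+x_0,\,o_N+1)$. Let $s'$ pay $(w_N\theta,0,0)$ and move to $s_{N,1}$. Then $\sigma_{s'}(\lambda^*)=w_N(\theta-f_N(x_0))$.

Let $L$ bound the values of $s'$. The initial state flips a fair coin between $s'$ and a state with four final actions and dual function $-L\|\lambda-\lambda_0\lambda^*\|_1$. The Lipschitz property and homogeneity give (9) with $w=w_N/2$.

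**Step 6: size.** There are $O(N^2)$ states. Each gadget multiplies the current bound $L$ by a polynomial factor. Each gate lowers $\min_jw_j$ by a factor of polynomial bit length. So all numbers have polynomially many bits. ∎

### C.3 Repeated Squaring

Call $\kappa\in[0,1]$ *available* if the circuit contains the function $y\mapsto\kappa y$. An available number may have exponentially many bits.

**Lemma 9 (Small factors).** *Suppose that $\kappa$ is available and that the circuit contains $f$, with $|f|\le C$ for a given rational $C>0$. Then one more gate computes $\kappa f$. Consequently, for a fixed integer $b\ge2$, the number $b^{-k}$ can be made available with $O(\log(k+1))$ gates.*

*Proof.* We have
$$\kappa f(x)=\min_{y\in[-1,1]}\max\big\{C\kappa y,\ \ f(x)-Cy+C\kappa y\big\}.$$
Indeed, the first term is nondecreasing in $y$, the second is nonincreasing, and they meet at $y=f(x)/C$.

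Taking $f(x)=\kappa'x$ shows that products of available numbers are available. Repeated squaring gives the last claim. ∎

Let $Z\subseteq[-1,1]$ be nonempty and let $F:Z\to Z$. A pair $(U^+,U^-)$ of $2$-Lipschitz functions on $[-1,1]$ *encodes $F$ at scale $\kappa\in(0,1]$* if

$$
U^\pm(x)=x^2-\kappa F(x)^2\pm2\kappa F(x)\qquad\text{for all }x\in Z. \tag{12}
$$

Such functions are bounded by $8$ in absolute value.

**Lemma 10 (Squaring).** *Suppose a circuit encodes $F$ at an available scale $\kappa$. With $O(1)$ more gates, whose coefficients come from a fixed finite set, it encodes $F\circ F$ at the available scale $\kappa^2$.*

*Proof.* Lemma 9 provides the functions $\pm2\kappa y$, $\kappa U^\pm(y)$ and $\kappa^2y$. Add the two gates
$$W^\pm(x)=\min_{y\in[-1,1]}\Big\{\max\big\{U^+(x)-2\kappa y,\ U^-(x)+2\kappa y\big\}+\kappa U^\pm(y)\Big\}.$$
For each $y$, the expression is $2$-Lipschitz in $x$. Hence $W^\pm$ is $2$-Lipschitz.

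For $x\in Z$, the inner maximum equals
$$x^2-\kappa F(x)^2+2\kappa\,|F(x)-y|.$$
Since $\kappa U^\pm$ is $2\kappa$-Lipschitz, the minimum is attained at $y=F(x)$. This point lies in $Z$, so (12) gives
$$W^\pm(x)=x^2-\kappa F(x)^2+\kappa U^\pm(F(x))=x^2-\kappa^2F(F(x))^2\pm2\kappa^2F(F(x)).\qquad∎$$

### C.4 Encoding a Machine

A *queue automaton* has a finite set of states, an alphabet $\{0,\dots,g-1\}$ with blank $0$, and a rule $(q,a)\mapsto(q',a')$. On a queue of length $M$, one step is
$$(q;\,a_1a_2\cdots a_M)\longmapsto(q';\,a_2\cdots a_Ma'),$$
where the rule is applied to $(q,a_1)$.

We recall how such an automaton simulates a fixed deterministic Turing machine with a one-way infinite tape. Write the head and the machine state into the scanned cell. Each cell of the computation table is then a fixed function of the three cells above it.

Suppose the machine halts within $\tau$ steps on an input of length $n$. Take $M=\tau+n+2$, and fill the queue with the first row, padded with blanks. The automaton remembers the last two symbols it removed, initially two blanks. On removing a third, it appends the function of the three. It thus lists the successive rows of the table, with period $M+1$.

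On removing a halting symbol, the automaton enters state $\mathrm{acc}$ or $\mathrm{rej}$. It stays there and appends blanks. After any $T\ge(\tau+2)(M+1)$ steps, the queue is blank and the state gives the answer.

Assign distinct integers $n_q$ to the states, with $n_{\mathrm{acc}}=1$ and $n_{\mathrm{rej}}=-1$. Put $R=g(1+\max_q|n_q|)$ and $b=8R$. These constants depend only on the machine. The *code* of a configuration is
$$x=\frac1R\Big(gn_q+\sum_{j=1}^Ma_jb^{1-j}\Big)\in[-1,1].$$
Different configurations have different codes. Let $Z$ be the set of codes, and let $F:Z\to Z$ be one step of the automaton.

**Lemma 11 (One step).** *A circuit of $O(\log M)$ gates, with coefficients from a fixed finite set, encodes $F$ at scale $b^{-2}$.*

*Proof.* If the state is $q$ and the first symbol is $a$, then
$$F(x)=b\,(x-c_{q,a}),\qquad c_{q,a}=\frac1R\Big(gn_q+a-\frac{gn_{q'}}b-a'b^{-M}\Big).$$
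The integers $gn_q+a$ are distinct and at most $R-1$ in absolute value. Each center $c_{q,a}$ lies within $1/b$ of $(gn_q+a)/R$. So distinct centers are at least $6/b$ apart, and $|c_{q,a}\pm1/b|\le1$. Define
$$U^\pm(x)=b^{-2}+\max_{q,a}\Big\{x^2-\big(x-c_{q,a}\mp1/b\big)^2\Big\}.$$

Each term in the maximum is affine in $x$, with slope $2(c_{q,a}\pm1/b)\in[-2,2]$. So $U^\pm$ is $2$-Lipschitz. Each term also has the form $l_0+b^{-M}l_1+b^{-2M}l_2$, for fixed rational affine functions $l_0,l_1,l_2$. By Lemma 9, $U^\pm$ is computed with $O(\log M)$ gates.

Let $x\in Z$ have center $c$. Then $|x-c|=|F(x)|/b\le1/b$. So $|x-c\mp1/b|\le2/b$, while the corresponding distance for any other center is at least $4/b$. The maximum is therefore attained at $c$, and
$$U^\pm(x)=b^{-2}+x^2-b^{-2}\big(F(x)\mp1\big)^2.$$
This is (12) with $\kappa=b^{-2}$. ∎

### C.5 Proof of Theorem 5

Membership in EXP was shown in C.1. For hardness, fix a machine that decides an EXP-complete language in time $\tau=2^{\mathrm{poly}(n)}$. Let $T$ be the least power of two with $T\ge(\tau+2)(M+1)$.

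Apply Lemma 11, and then apply Lemma 10 a total of $\log_2T$ times. This constructs, in polynomial time, a circuit that encodes the $T$-fold iterate of $F$ at scale $\kappa=b^{-2T}$.

Let $x_0$ be the code of the initial configuration. It has polynomially many bits, because blanks contribute zero. With $z=g/R\in(0,1)$, the final code is $z$ on acceptance and $-z$ on rejection. By (12),

$$
U^+(x_0)-x_0^2=\begin{cases}\kappa(2z-z^2)>0&\text{if the machine accepts,}\\ \kappa(-2z-z^2)<0&\text{if it rejects.}\end{cases} \tag{13}
$$

Apply Lemma 8 with $f_N=U^+$ and $\theta=x_0^2$, and then Lemma 2. The resulting instance has two constraints, and it is feasible exactly when the machine accepts. Adding criteria that are identically zero covers every $I\ge2$.

For the last claim, give the network a new initial state with two actions of cost zero. Action *enter* moves to the old initial state, and action *stop* ends the episode. Consider minimizing $V_0$ subject to $V_1,V_2\le0$.

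Put $\Gamma=w\,(U^+(x_0)-x_0^2)\ne0$. By (9), the vector $(-\Gamma,0,0)$ is feasible after entering. A policy that meets the constraints and enters with probability $t$ satisfies
$$V_0\ge\lambda^{*\top}V\ge-t\,\Gamma.$$
So every optimal policy has $t=1$ if the machine accepts, and $t=0$ if it rejects. Lemma 2 preserves the optimal policies. ∎

## Appendix D: Approximate Planning

### D.1 The Upper Bounds in Theorem 6

Let $\eta=1/\lceil4H^3m/\varepsilon\rceil$, let $G=\{0,\eta,\dots,1\}^m$, and put $\Delta=2H^2m\eta$. Define $\widehat\sigma$ on $G$ by (2), with $\mu$ restricted to $G$. Rounding a maximizer down loses at most $Hm\eta$ per step. Hence $\widehat\sigma\ge0$ and
$$\sigma-H^2m\eta\le\widehat\sigma\le\sigma.$$

Put $\widehat X_{h,s}=\{v:\ \lambda^\top v\ge\widehat\sigma_{h,s}(\lambda)\text{ for all }\lambda\in G\}$. Then $X_{h,s}\subseteq\widehat X_{h,s}\subseteq\mathbb R_+^m$.

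Take $v\in\widehat X_{h,s}$ and a probability vector $\lambda$. Rounding $\lambda$ down to $G$ shows that $\lambda^\top v\ge\sigma_{h,s}(\lambda)-\Delta$. By Lemma 1, $v+\Delta\mathbf 1\in X_{h,s}$.

So it is correct to answer yes exactly when $\alpha\in\widehat X_{1,s_1}$. For fixed $m$, the table of $\widehat\sigma$ has polynomial size. For any $m$, depth-first evaluation uses space polynomial in the input length and $\log(1/\varepsilon)$.

To obtain a policy, maintain a budget $v$ with $v+\Delta\mathbf 1\in X_{h,s}$, starting from $\alpha$. By (3), there are a distribution $(q_a)$ and vectors $v_{a,s'}\in\widehat X_{h+1,s'}$ with
$$\sum_aq_a\Big[\ell_h(s,a)+\sum_{s'}p_h(s'\mid s,a)v_{a,s'}\Big]_+\le v+\Delta\mathbf 1.$$
They are found by a linear program in the variables $q_a$ and $q_av_{a,s'}$, with auxiliary variables for the positive parts.

Play $a\sim q$. On reaching $s'$, take as the new budget $v_{a,s'}$, rounded up to multiples of $\eta$ and capped at $H$. The invariant is preserved, since all values are at most $H$. Backward induction gives
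$$V^\pi(s_1)\le\alpha+H(\Delta+\eta)\mathbf 1\le\alpha+\varepsilon\mathbf 1.\qquad∎$$

### D.2 Hardness in Theorem 6(b)

We reduce from quantified Boolean formulas with $n$ variables. Apply the construction of C.5 to a polynomial-time machine that evaluates the quantifier-free part on an assignment $\zeta\in\{0,1\}^n$ written on its tape. Now $M$ and $T$ are polynomial, so $\kappa$ has polynomially many bits. The initial code has the form $x(\zeta)=x_0+\sum_j\zeta_jd_j$, where the rationals $d_j$ have polynomial length.

Put $G_n=U^+-\kappa(2z-z^2)$. By (13), $G_n(x(\zeta))-x(\zeta)^2$ is $0$ for satisfying assignments and $-4\kappa z$ for the others.

Given $G_j$ with Lipschitz constant $L_j$, starting from $L_n=2$, define the gate
$$G_j'(x)=\min_{y\in[-1,1]}\big\{G_j(y)+L_j|y-x-d_j|\big\}-2d_jx-d_j^2.$$
Whenever $x+d_j\in[-1,1]$, we have $G_j'(x)-x^2=G_j(x+d_j)-(x+d_j)^2$.

Let $G_{j-1}$ be the maximum of $G_j$ and $G_j'$ if variable $j$ is existential, and their average if it is universal. We may take $L_{j-1}=L_j+2|d_j|$.

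By induction, $G_0(x_0)=x_0^2$ if the formula is true, and $G_0(x_0)\le x_0^2-4\kappa z2^{-n}$ otherwise. Apply Lemma 8 with $\theta=x_0^2$. In the first case $0$ is feasible. In the second, (9) shows that every policy has a coordinate of value at least $4w\kappa z2^{-n}/\|\lambda^*\|_1$. This gap has polynomial bit length, also after the scaling in Lemma 2. ∎

### D.3 Proof of Theorem 6(c)

Take an instance of Theorem 14. The CMDP fixes the variables in order, using actions for the player's variables and transitions for the random ones. There is one constraint per clause. It receives cost $-1$ whenever a literal of that clause is made true, and cost $1$ at a final step. All other costs are zero.

By backward induction, the truncated value of this constraint at a history is the conditional probability that no literal of the clause is made true from then on. At the initial state, it is the probability that the clause is false.

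So $0$ is feasible in the first case of Theorem 14. In the second case, every policy has a coordinate of value at least $c$. Take $\varepsilon=c/2$. ∎

## Appendix E: Other Notions of Safety

*Proof of Theorem 7.* **Upper bounds.** In (7), drop the condition $y\ge0$. For (a), turn the second line into equalities and add $\sum_ay_i(\xi,a)\le0$ for $i=1,2$. For (b), impose the second line for every vertex of the set of allowed rows. For (c), impose it for every move of the opponent. All these programs have exponential size.

For hardness, it suffices to establish Lemma 8 in each model. Sections C.3 to C.5 then apply unchanged, without the final use of Lemma 2.

**(a)** Replace each $i$-filter by a *guard*, which leaves the value unchanged and requires $V_i\le0$ whenever it is reached. Define dual functions over the policies that respect all guards. Such policies exist from every state, by induction, because the penalty state in $\mathrm{Set}_i$ has an action whose $i$th cost is $-L$.

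By linear programming duality, a guard with successor $s'$ has dual function
$$\min\{\lambda^\top v:\ v\in X_{s'},\ v_i\le0\}=\sup\{\sigma_{s'}(\mu):\ \mu_i\ge\lambda_i,\ \mu_k=\lambda_k\text{ for }k\ne i\}.$$
Multipliers now move upwards, and (10) holds whenever $\lambda_i\le u(\lambda)\le v(\lambda)$.

Reverse the offsets by taking $o_n=2(N-n)+1$. Replace the last condition of (11) by $0\le\lambda_{3-i}\le o_n-1$. In Step 3, both multipliers are now at most $o_n+1\le o_j-1$, so the move and the call are again valid. Step 4 is unchanged. In Step 5, take $\lambda^*=(1,\,1+x_0,\,0)$.

Finally, apply (5) to criteria $i=1,2$. Set $\Phi_i=0$ at $i$-guards, at the initial state and at the absorbing state, and $\Phi_i=-B$ elsewhere. The participation constraints become vacuous wherever $\Phi_i=-B$. They therefore express exactly the guards and the initial conditions $V_1,V_2\le0$. Take $\alpha_0=0$.

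**(b)** Put $\beta^\pm=\frac12\pm\beta$ and $\rho=\beta^-/\beta^+$. Consider an $i$-filter with successor $s'$, and let $B$ bound the values of $s'$.

Replace the filter by a state that moves to $s'$ with a probability in $[\beta^-,\beta^+]$. Otherwise it moves to a final state that costs $0$ in coordinate $i$ and $-B$ in the other two coordinates. The new state itself costs $\beta^-B$ in those two coordinates. All other rows have radius zero.

If $s'$ has value $v$, the robust value of the new state is $\beta^+\max\{v_i,\rho v_i\}$ in coordinate $i$, and $\beta^+v_k$ in each other coordinate $k$. This is the filter multiplied by $\beta^+$. So the proof of Lemma 8 applies with $\gamma=\beta^+/2$.

**(c)** Take $\beta=\frac12$ in (b). Each uncertain row becomes a free choice of the opponent between two successors. By backward induction, the robust value of a criterion is its largest expected total cost over the opponent's strategies. Feasibility therefore means that one strategy meets all three bounds against every opponent. ∎

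## Appendix F: Useful Results

The following lemma is the parametric search of Megiddo (1979). We include a proof for completeness.

**Lemma 12.** *Let $\varphi$ be concave and piecewise linear on $[0,\infty)$. Suppose a procedure evaluates $\varphi(t)$ with at most $P$ additions, comparisons and multiplications by numbers independent of $t$. Then $O(P^2)$ arithmetic operations and comparisons find the least maximizer of $\varphi$, or show that $\varphi$ is unbounded.*

*Proof.* Represent each intermediate quantity as an affine function of $t$. Deciding comparisons by the value at $t_0$, and breaking ties by the slope, gives the right derivative $\varphi'_+(t_0)$ in $O(P)$ operations.

If $\varphi'_+(0)\le0$, return $0$. Otherwise, run the procedure symbolically on an open interval $(a,b)$, initially $(0,\infty)$. If a comparison changes its outcome at some $t_0\in(a,b)$, compute $\varphi'_+(t_0)$. Set $a=t_0$ if it is positive, and $b=t_0$ otherwise. The comparison has a constant outcome on the new interval.

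At the end, $\varphi$ is affine on $(a,b)$ with positive slope. So either $b=\infty$ and $\varphi$ is unbounded, or $b$ is the least maximizer. ∎

**Theorem 13 (Håstad, 2001).** *It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies more than a tenth of the clauses.*

**Theorem 14 (Condon et al., 1997).** *Consider CNF formulas whose variables are fixed in order, each either by a player who sees the earlier values or by a fair coin. For some constant $c>0$, it is PSPACE-hard to distinguish the following two cases:*

1. *Some strategy satisfies all clauses with probability one.*
2. *Under every strategy, the expected fraction of false clauses is at least $c$.*

This is their characterization of PSPACE by probabilistically checkable debates with a random player, written with one clause for each rejecting view of the verifier.

**Theorem 15 (Allender et al., 2009).** *A problem on rational inputs that can be decided with polynomially many exact arithmetic operations and comparisons, using only rational constants, belongs to $\mathrm P^{\mathrm{PosSLP}}$.*
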